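\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}

\begin{document}
\title{A Longest-Path Proof of the FRANTIC Guarantees for Compressive Sensing and Network Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Bakshi, Jaggi and Chen showed that a $k$-sparse vector in $\mathbb{R}^n$ can be recovered, with probability $1-\cO(1/k)$, from $\cO(k\lceil\log n/\log M\rceil)$ linear measurements with coefficients in $\{0,\dots,M-1\}$, using the same order of arithmetic operations. They deduced matching guarantees for delay tomography on arbitrary connected networks. We give a short, self-contained proof. If the peeling decoder stalls, then a longest path among the undecoded coordinates turns back on itself twice at its last node, and the expected number of such paths is at most $\frac{1}{36k}\sum_{t\ge1}t^22^{-t}=\frac1{6k}$. The proof uses no expansion property, binomial estimate, concentration inequality or count of coprime vectors. We also prove the node-delay theorem, without its isolation hypothesis.
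\end{abstract}

\section{Introduction}

The operator of a large network can usually time a packet from one end of its route to the other, but cannot time each link on the way. Network tomography asks for the individual delays given only such totals. When just $k$ of the $n$ links are congested, this is a compressive sensing problem in which each row of the matrix has to be realised by a walk.

Xu, Mallada and Tang~\cite{XMT} used random walks for this purpose, so their bounds depend on the mixing time of the network. Cai, Bakshi, Jaggi and Chen~\cite{CBJC} removed this dependence with their \textsc{frantic} scheme. It realises a row with non-negative integer entries as the difference of two walks. The substance of their result is therefore a theorem on fast sparse recovery with bounded integer matrices~\cite[Theorem~1]{CBJC}.

The decoder behind that theorem works by \emph{peeling}: it finds a group of measurements that sees only one non-zero coordinate, reads off that coordinate, and subtracts it. The analysis imports two lemmas from~\cite{BJCC}. One derives from graph expansion that many groups can be peeled at every stage. The other counts coprime vectors in terms of the zeta function. The analysis then uses the Schwartz--Zippel lemma and two concentration arguments. How much of this is needed?

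\section{Our contribution}

\subsection{Summary}
We prove the guarantees of Theorems 1--3 of~\cite{CBJC} from first principles.
\begin{itemize}
\item The sparse recovery theorem follows from one path count and the fact that a non-trivial linear equation in one unknown has only one root.
\item The constants are explicit, and the failure probability is below $1/k$ for all $k\le n$. The bounds on decoding time and probe length hold for every outcome of the random choices.
\item Node delays are recovered even if some congested node has only congested neighbours.
\end{itemize}
We keep the random graph of~\cite{CBJC} and its peeling decoder, which we schedule with a queue. We use simpler weights, and then check that the proof also covers the original ones.

\subsection{Techniques and results}
The central step is to show that peeling does not stall. Table~\ref{tab:lit} lists earlier ways of doing so. The shortest one we know is the union bound in~\cite[Theorem~1]{GM}, which suffices by itself when the number $\mu$ of groups is a large multiple of $k$. It enumerates each set of $s$ coordinates together with each set of $\lfloor 3s/2\rfloor$ groups that might contain all their neighbours. One then has to estimate
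\[
\sum_{s=2}^{k}\binom ks\binom{\mu}{\lfloor 3s/2\rfloor}\Big(\frac{3s}{2\mu}\Big)^{3s}
\]
uniformly in $s$ and show that the first term dominates. Lemma~\ref{lem:leaf} extracts a single path from the obstruction instead. This leaves no sets to enumerate and no binomial coefficients to estimate, and the factor $1/k$ appears in front of a fixed numerical series.

Looking at the end of a longest path is a classical device~\cite{Dirac}. Counting paths with two extra edges is familiar from subcritical random graphs~\cite[Ch.~5]{JLR} and random 2-SAT~\cite{CR}. We have not seen them combined to analyse peeling as below. The other ingredients are known. Reading an index from a ratio and guarding it with a random checksum come from invertible Bloom filters~\cite{EG,GM}; we let one label do both jobs. Comparison with an oracle decoder is standard (see, e.g.,~\cite{KPW}), as is measuring an index digit by digit (see, e.g.,~\cite{BGIKS}). Cancelling one probe against another is from~\cite{WXMT,CBJC}.

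\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{6.4cm}|p{6.2cm}|}
\hline
Reference & Why peeling succeeds & Comment\\
\hline\hline
\cite{BJCC,CBJC} & Every subset of the support expands, and so has many leaves & The elementary analysis in \cite{BJCC} takes left degree at least 7\\
\hline
\cite{GM} & Union bound over pairs of sets; known results for large cores & Reaches the sharp threshold\\
\hline
\cite{Price} & All components are hypertrees or unicyclic, and these can be peeled & Quotes a theorem of Karo\'nski and \L uczak; also handles noise\\
\hline
\cite{FLOS} & Each of a sequence of shrinking tables removes half of the remaining keys & Less randomness; decoding is slower by a logarithmic factor\\
\hline
\cite{HPW,KPW} & Threshold results, with an analysis of false detections & Finite fields; much smaller space overhead\\
\hline
This paper & End of a longest path & Constants are not optimised\\
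\hline
\end{tabular}
\caption{Earlier analyses of peeling decoders}
\label{tab:lit}
\end{table}

\subsection{Explanation of design parameters}
The integer $M\ge2$ bounds the matrix entries, and hence the number of local loops that a probe makes. We assume $n\ge2$ and $1\le k\le n$, and write
\[
\ell=\lceil\log n/\log M\rceil,\qquad\text{so that } M^\ell\ge n.
\]
The parameter $\rho\in[1,n/k]$ buys shorter probes at the price of more of them. As in~\cite{CBJC}, it enters only by designing for sparsity $\lceil\rho k\rceil$ in place of $k$. Values $\rho=\Omega(1)$ below $1$ are covered by the case $\rho=1$.

\section{Model and problem formulation}

\noindent\underline{\emph{Network and delays:}} The network $\cN=(\cV,\cE)$ is a known, connected, undirected graph of diameter $D$. The unknown real vector $\bd$ is indexed by $\cE$ in the link model and by $\cV$ in the node model. It has length $n$ and at most $k$ non-zero entries, of either sign. It is fixed before the random design is drawn.

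\noindent\underline{\emph{Measurements:}} A \emph{probe} is a walk $P=(v_0,\dots,v_h)$, $h\ge0$, chosen in advance. Its observed delay $\Delta(P)$ is $\sum_{t=1}^h d_{v_{t-1}v_t}$ in the link model and $\sum_{t=0}^h d_{v_t}$ in the node model.

\noindent\underline{\emph{Computation:}} Arithmetic operations, comparisons, rounding and table look-ups have unit cost. The decoder has access to tables stored when the matrix is drawn. It reports a vector by listing its non-zero entries.

\section{Key ideas}

\noindent\underline{\textbf{Idea 1}}: \emph{A stall is witnessed by a path.}
Each coordinate takes part in three of $\mu$ groups of measurements. When peeling stalls, each remaining coordinate shares all three of its groups with other remaining coordinates. Move from coordinate to coordinate through shared groups, without repetition, for as long as possible. Each move has at most $k$ choices and probability at most $9/\mu$, so it contributes a factor $1/2$ when $\mu=18k$. At the last coordinate, two more groups must lead back into the path. Each costs a factor of order $1/\mu$ and brings no new coordinate to choose. With $k$ choices for the start, the total is of order $k/\mu^2$.

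\noindent\underline{\textbf{Idea 2}}: \emph{One leaf is enough.}
The analysis in~\cite{CBJC} needs a constant fraction of the groups to be peelable, because it looks for one by random sampling. If a rejected group is examined again only after it has changed, there are at most $\mu+3k$ examinations in all. It then suffices that \emph{some} group can be peeled, which is what Idea~1 gives.

\section{Main Results}

\begin{theorem}[Compressive sensing with integer matrices]\label{thm:cs}
For every $m\ge180k\ell$ there are a random matrix $\bA\in\{0,\dots,M-1\}^{m\times n}$ and a decoder such that:
\begin{enumerate}
\item For each $k$-sparse $\bd\in\mathbb{R}^n$, the decoder recovers $\bd$ from $\bA\bd$ with probability at least $1-1/k$.
\item The decoder always stops within $\cO(k\ell)$ operations.
\item The expected number of non-zero entries in any given row is at most $n/(6k)$.
\end{enumerate}
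\end{theorem}

\begin{theorem}[Link delays]\label{thm:link}
In the link model, with $n=|\cE|$, there are a random family of probes and a decoder such that:
\begin{enumerate}
\item There are $\cO(\rho k\ell)$ probes.
\item Each $k$-sparse $\bd$ is recovered with probability at least $1-1/(\rho k)$.
\item Decoding takes $\cO(\rho k\ell)$ operations.
\item Every probe uses $\cO(Dn/(\rho k))$ distinct links and makes $\cO(DMn/(\rho k))$ hops.
\end{enumerate}
\end{theorem}

\begin{theorem}[Node delays]\label{thm:node}
The four conclusions of Theorem~\ref{thm:link} also hold in the node model, with $n=|\cV|$.
\end{theorem}

\section{The algorithm for Compressive Sensing}

\noindent\emph{Measurement design:}
Form a bipartite graph with left nodes $0,\dots,n-1$ and $\mu=18k$ right nodes. Each left node $j$ independently picks a uniformly random set $\Gamma(j)$ of three right neighbours. Put $N=32n^3$. Independently of all else, give each $j$ a uniformly random \emph{label}
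\[
\lambda_j\in\{jN,\ jN+1,\ \dots,\ jN+N-1\}.
\]
Thus $j=\lfloor\lambda_j/N\rfloor$. Since $\lambda_j<32n^4\le n^9\le M^{9\ell}$, a label can be written with $9\ell$ digits in base $M$.

Each right node $i$ owns a group of $R=9\ell+1$ rows of $\bA$. In these rows, column $j$ holds a $1$ followed by the digits of $\lambda_j$ if $i\in\Gamma(j)$, and zeros otherwise. This uses $R\mu\le180k\ell$ rows. Any further rows are zero and are ignored.

\medskip
\noindent\emph{Reconstruction algorithm:}
For each right node $i$, the first row of its group and Horner's rule on the other rows give
\[
u_i=\sum_{j:\,i\in\Gamma(j)}d_j,\qquad v_i=\sum_{j:\,i\in\Gamma(j)}\lambda_jd_j .
\]
Place all right nodes in a queue. Repeat the following until the queue is empty or $k$ entries have been output.
\begin{enumerate}
\item \emph{Test.} Remove a node $i$ from the queue. Accept it if $u_i\ne0$ and $v_i/u_i$ equals some label $\lambda_j$. Only $j=\lfloor v_i/(Nu_i)\rfloor$ needs checking.
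\item \emph{Peel.} If $i$ was accepted, set $x=u_i$ and output $\hat d_j=x$. For each $i'\in\Gamma(j)$, subtract $(x,\lambda_jx)$ from $(u_{i'},v_{i'})$ and append $i'$ to the queue.
\end{enumerate}

\begin{definition}[Leaf]
A \emph{leaf} of a set $T$ of left nodes is a right node with exactly one neighbour in $T$.
\end{definition}

\begin{lemma}[One leaf]\label{lem:leaf}
Fix a set $S$ of at most $k$ left nodes. With probability at least $1-1/(6k)$, every non-empty $T\subseteq S$ has a leaf.
\end{lemma}

\begin{proof}
Call a sequence $j_0,\dots,j_t$ of distinct left nodes a \emph{path} if consecutive terms have a common neighbour. Call the path \emph{trapped} if
\[
\Gamma(j_t)\subseteq W:=\Gamma(j_0)\cup\dots\cup\Gamma(j_{t-1}),
\]
which forces $t\ge1$. Suppose a non-empty $T\subseteq S$ has no leaf, and take a longest path in $T$. Each node of $\Gamma(j_t)$ has a neighbour in $T$ other than $j_t$. That neighbour is on the path, since otherwise it would extend the path. So $S$ contains a trapped path.

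Now fix distinct $j_0,\dots,j_t\in S$ and reveal their neighbours in order, as ordered triples. Each of the three picks of $j_s$ falls in $\Gamma(j_{s-1})$ with probability $3/\mu$, so each step succeeds with probability at most $9/\mu$. At the last step, given that a specified pick falls in $\Gamma(j_{t-1})\subseteq W$, the other two fall in $W$ with probability
\[
\frac{|W|-1}{\mu-1}\cdot\frac{|W|-2}{\mu-2}\le\Big(\frac{|W|}{\mu}\Big)^2\le\Big(\frac{3t}{\mu}\Big)^2 .
\]
There are at most $k^{t+1}$ such sequences. Hence the expected number of trapped paths in $S$ is at most
\[
\sum_{t\ge1}k^{t+1}\Big(\frac9\mu\Big)^t\Big(\frac{3t}\mu\Big)^2
=\frac1{36k}\sum_{t\ge1}\frac{t^2}{2^t}=\frac1{6k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
A right node has $3n/\mu=n/(6k)$ neighbours in expectation, which gives 3). Forming the pairs $(u_i,v_i)$ takes $\cO(k\ell)$ operations. After that there are at most $\mu+3k=21k$ tests and $k$ peels, each of constant cost. This gives 2).

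For 1), let $S$ be the support of $\bd$, and let $T$ denote the part of $S$ not yet output. Consider the \emph{ideal run}, in which an oracle replaces the test: it accepts exactly the leaves of $T$ and names their neighbour in $T$. By induction, after each iteration of this run,
\begin{equation}\label{eq:inv}
(u_i,v_i)=\sum_{q\in T_i}(d_q,\lambda_qd_q),\qquad\text{where }T_i=\{q\in T: i\in\Gamma(q)\},
\end{equation}
and every output is correct. Moreover, every leaf of $T$ is in the queue, because $i$ is appended whenever $T_i$ changes. So the ideal run stops only when $T$ is empty or has no leaf. By Lemma~\ref{lem:leaf}, it recovers $\bd$ except with probability $1/(6k)$.

Now fix the graph. The nodes $i$ tested in the ideal run, and the sets $T_i$ at those moments, do not depend on the labels. The real run coincides with the ideal run unless the real test disagrees with the oracle at one of these moments. By~\eqref{eq:inv}, they agree if $|T_i|\le1$. If $|T_i|\ge2$, a disagreement means that for some $j$,
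\[
\sum_{q\in T_i}d_q(\lambda_q-\lambda_j)=0 .
\]
For a given $j$, pick $q\in T_i\setminus\{j\}$ and fix all labels except $\lambda_q$. As $d_q\ne0$, at most one of the $N$ values of $\lambda_q$ solves the equation. Summing over $n$ values of $j$ and at most $21k$ tests, the total failure probability is at most
\[
\frac1{6k}+\frac{21kn}{32n^3}\le\frac1{6k}+\frac{21}{32k}<\frac1k.\qedhere
\]
\end{proof}

\noindent\underline{\emph{Remark (the original weights):}}
Nothing below depends on this remark, which shows that the same proof covers the ensemble of~\cite{CBJC}. There the $3n$ edges $(i,j)$ receive distinct, uniformly random vectors $\ba_{ij}$ from the set $\cC$ of vectors in $\{0,\dots,M-1\}^R$ with greatest common divisor $1$. Take $R=9\ell+2$, which meets the requirement $M^R/\zeta(R)\ge3n$ of~\cite{CBJC}. Vectors that start with $1$ lie in $\cC$, so $|\cC|\ge Mn^9\ge MN+3n$. The test now accepts when the residual $\by_i\in\mathbb{R}^R$ of group $i$ equals $x\ba_{ij}$ for some neighbour $j$ and some $x\ne0$.

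No two members of $\cC$ are parallel, so the test is correct when $|T_i|\le1$. Otherwise fix $j$, an index $q\in T_i\setminus\{j\}$, and all weights except $\ba_{iq}$. Acceptance with index $j$ confines $\ba_{iq}$ to a line. A line contains at most $M$ points of the grid, and at least $MN$ values of $\ba_{iq}$ are equally likely. So the probability is again at most $1/N$.

It remains to find the candidate $j$ quickly. Give a non-zero vector $\by$ the key $\lfloor M^2\by/y_*\rfloor$, where $y_*$ is its first entry of largest modulus. Parallel vectors have equal keys. Distinct members of $\cC$ have distinct keys, since distinct fractions with denominators below $M$ differ by more than $M^{-2}$. Store the $3n$ keys in a trie of depth $R$ when $\bA$ is drawn. Each test and each peel then costs $\cO(R)$ operations, for a total of $\cO(k\ell)$.

\section{The algorithm for Network Tomography}

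Take the matrix $\bA$ constructed above, with $K=\lceil\rho k\rceil\le n$ in place of $k$, and put $L=\lceil n/K\rceil=\cO(n/(\rho k))$. Write each row as a sum of as few \emph{pieces} as possible, with disjoint supports of size at most $L$. There are $18KR$ rows and at most $3nR$ non-zero entries. Hence there are at most $18KR+3nR/L\le21KR$ pieces.

It suffices to obtain $\ba\cdot\bd$, for each piece $\ba$, from $\cO(1)$ probes of the stated length in $\cO(1)$ operations. Adding these values gives $\bA\bd$, and Theorem~\ref{thm:cs} then yields conclusions 1)--3).

\begin{definition}[Weighted tour]
Fix a node $o$. Let $H$ be a connected subgraph containing $o$, and let $\bw$ assign a non-negative integer to each link of $H$. Then $P(H,\bw)$ denotes a closed walk in $H$ from $o$ that crosses each link $e$ exactly $1+w_e$ times in each direction.
\end{definition}

To construct it, take a depth-first traversal of $H$ that crosses each link once in each direction, and insert $w_e$ round trips at the first crossing of $e$.

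\subsection{Link Delay Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
For a piece $\ba$, let $H$ consist of the links in its support, together with a shortest path from each of them to $o$. Then $H$ has at most $(D+1)L$ links. As in~\cite{CBJC},
\[
\Delta(P(H,\ba))-\Delta(P(H,\mathbf 0))=2\,\ba\cdot\bd .
\]
Both probes cross each link of $H$ at most $2M$ times, which gives 4).
\end{proof}

\subsection{Node Delay Estimation}

A round trip on a link $e=uv$ now adds $z_e=d_u+d_v$ to the delay, so it cannot weight one endpoint alone. This is the reason for the isolation hypothesis in~\cite{CBJC}. An alternating sum removes the unwanted endpoint.

\begin{proof}[Proof of Theorem~\ref{thm:node}]
Measure $d_o$ with the one-node probe $(o)$. If $e_1,\dots,e_h$ is a shortest path from $v$ to $o$, then
\[
d_v=z_{e_1}-z_{e_2}+\dots+(-1)^{h-1}z_{e_h}+(-1)^hd_o .
\]
For a piece $\ba$, let $H$ be the union of these paths over its support, so that $H$ has at most $DL$ links. Multiplying by $a_v$ and summing gives
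\[
\ba\cdot\bd=c_od_o+\sum_{e\in H}c_ez_e ,
\]
where the integers $c_o,c_e$ are known at design time and $\sum_e|c_e|\le DML$. Put $w_e^{\pm}=\max(\pm c_e,0)$. Then
\[
\ba\cdot\bd=c_od_o+\Delta(P(H,\bw^+))-\Delta(P(H,\bw^-)).
\]
Each of these two probes makes at most $2DL+2DML$ hops, which gives 4).
\end{proof}

\noindent\underline{\emph{Remark:}} Theorem~\ref{thm:node}, like its counterpart in~\cite{CBJC}, bounds the total number of hops of a probe. Our node probes may cross an individual link more than $2M$ times.

\begin{thebibliography}{99}
\bibitem{XMT} W. Xu, E. Mallada and A. Tang, ``Compressive sensing over graphs,'' arXiv:1008.0919, 2010.
\bibitem{CBJC} S. Cai, M. Bakshi, S. Jaggi and M. Chen, ``FRANTIC: A fast reference-based algorithm for network tomography via compressive sensing,'' arXiv:1312.0825, 2013.
\bibitem{BJCC} M. Bakshi, S. Jaggi, S. Cai and M. Chen, ``SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits,'' arXiv:1207.2335, 2012.
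\bibitem{GM} M. T. Goodrich and M. Mitzenmacher, ``Invertible Bloom lookup tables,'' arXiv:1101.2245, 2011.
\bibitem{Dirac} G. A. Dirac, ``Some theorems on abstract graphs,'' \emph{Proc. London Math. Soc.} (3), vol.~2, pp.~69--81, 1952.
\bibitem{JLR} S. Janson, T. \L uczak and A. Ruci\'nski, \emph{Random Graphs}. Wiley, 2000.
\bibitem{CR} V. Chv\'atal and B. Reed, ``Mick gets some (the odds are on his side),'' in \emph{Proc. FOCS}, 1992.
\bibitem{EG} D. Eppstein and M. T. Goodrich, ``Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~23, no.~2, 2011.
\bibitem{KPW} J. Klausen, R. Pagh and S. Walzer, ``Stuffed IBLTs: Optimal linear multiset sketches,'' arXiv:2609.17487, 2026.
\bibitem{BGIKS} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' arXiv:0804.4666, 2008.
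\bibitem{WXMT} M. Wang, W. Xu, E. Mallada and A. Tang, ``Sparse recovery with graph constraints,'' arXiv:1207.2829, 2012.
\bibitem{Price} E. Price, ``Efficient sketches for the set query problem,'' arXiv:1007.1253, 2010.
\bibitem{FLOS} N. Fleischhacker, K. G. Larsen, M. Obremski and M. Simkin, ``Invertible Bloom lookup tables with less memory and randomness,'' arXiv:2306.07583, 2023.
\bibitem{HPW} J. B. T. Houen, R. Pagh and S. Walzer, ``Simple set sketching,'' arXiv:2211.03683, 2022.
\end{thebibliography}
\end{document}
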